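\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\llangle}{\langle\hspace{-2.5pt}\langle}
\newcommand{\rrangle}{\rangle\hspace{-2.5pt}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Max filtering with finite groups:\\ the sharp worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite group $G\leq\operatorname{O}(d)$, let $\kappa(G)$ denote the infimal distortion of a max filter bank on $\R^d/G$.
Mixon and Packer computed $\kappa(G)$ for reflection groups and deduced that it is $O(|G|)$ for this class.
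We prove that all finite groups satisfy $\kappa(G)\leq(\frac{2\sqrt3}{\pi}+o(1))|G|$ as $|G|\to\infty$, uniformly in the dimension, and that this constant is best possible.
We also compute $\kappa(G)$ exactly for finite groups of planar rotations, and to leading order for circular shifts and for the rotation subgroups of the reflection groups $A_\ell$, $B_\ell$, and $D_\ell$.
\end{abstract}

\section{Introduction}

Data often comes with a symmetry that carries no information.
A periodic signal has no preferred starting time, and the members of a set have no preferred order.
In such cases, the data naturally lives in an orbit space $\R^d/G$, and one would like Euclidean coordinates on this space that respect the quotient distance
\[
\operatorname{dist}(x,y):=\min_{g\in G}\|x-gy\|.
\]
Cahill, Iverson, Mixon, and Packer~\cite{CIMP} proposed the following coordinates.

\begin{definition}
Let $G\leq\operatorname{O}(d)$ be finite.
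\begin{itemize}
\item[(a)]
The \textbf{max filter} with \textbf{template} $t\in\R^d$ is the function $x\mapsto\llangle t,x\rrangle:=\max_{g\in G}\langle t,gx\rangle$.
\item[(b)]
The \textbf{max filter bank} with templates $t_1,\ldots,t_n$ is $\Phi(x):=\{\llangle t_i,x\rrangle\}_{i=1}^n\in\R^n$.
\end{itemize}
\end{definition}

Mixon and Packer~\cite{MP} asked how well these coordinates perform when the templates are chosen as carefully as possible.

\begin{definition}
The \textbf{optimal max filtering condition number} $\kappa(G)$ is the infimum of $\beta/\alpha$ over all max filter banks $\Phi$ and all $\alpha,\beta>0$ such that
\[
\alpha\operatorname{dist}(x,y)\leq\|\Phi(x)-\Phi(y)\|\leq\beta\operatorname{dist}(x,y)
\qquad\forall x,y\in\R^d.
\]
\end{definition}

The main theorem of~\cite{MP} determines $\kappa(G)$ when $G$ is a reflection group.
Its proof uses the fact that the orbit space is a Weyl chamber on which every max filter is linear.
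Without this linearity, the known estimates are much weaker:

\begin{proposition}
\label{prop.known}
There is a universal constant $C$ such that the following hold for every group $G\leq\operatorname{O}(d)$ of finite order $m$.
\begin{itemize}
\item[(a)]
\textup{(Mixon--Packer~\cite{MP})}
If $G$ is a reflection group, then $\kappa(G)\leq Cm$.
\item[(b)]
\textup{(Mixon--Qaddura~\cite{MQ}; see also Section~1.2.3 in~\cite{BDMQV})}
In general, $\kappa(G)\leq Cm^{5/2}\log^{1/2}(em)$.
\end{itemize}
\end{proposition}

Part~(b) improves on an earlier bound from~\cite{CIMP}.
It is the best general bound that we know of in the literature, though it was not expected to be tight~\cite{CIMW}.
As for exact values, Xia, Xu, and Xu~\cite{XXX} showed that $\kappa(\{\pm I_d\})=\sqrt{\pi/(\pi-2)}$ for $d\geq2$.
More recently, Tsoukanis~\cite{Tsoukanis} measured how far Gaussian templates fall short of the optimum for the classical reflection groups.

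In this paper, we remove the hypothesis from Proposition~\ref{prop.known}(a) and find the optimal asymptotic constant:
\[
\sup\big\{\kappa(G):d\in\mathbb{N},~G\leq\operatorname{O}(d),~|G|=m\big\}
=\Big(\frac{2\sqrt3}{\pi}+o(1)\Big)m
\qquad\text{as }m\to\infty.
\]
Planar rotations and circular shifts both attain this constant.
For comparison, the dihedral reflection group of order $m$ has $\kappa=(\frac1\pi+o(1))m$ by~\cite{MP}.
Most of our templates are small perturbations of vectors from a single irreducible subrepresentation.
We also carry the computations of~\cite{MP} from the four infinite families of irreducible reflection groups over to their rotation subgroups.

Section~\ref{sec.background} collects the tools that we need.
Section~\ref{sec.main} states our two theorems and reduces the first to the study of very thin Voronoi cells.
We then prove these theorems in Sections~\ref{sec.proof main} and~\ref{sec.proof rotation}.

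\section{Background on Gaussian vectors and finite groups}
\label{sec.background}

Throughout, $m$ denotes the order of $G$.
Except in the statement and proof of Theorem~\ref{thm.rotation}, we assume that $m$ exceeds a suitable absolute constant, and \textbf{all asymptotic notation refers to $m\to\infty$ and is uniform in every other parameter}.
We write $a_+:=\max\{a,0\}$, and $\varphi_0:=1/\sqrt{2\pi}$ denotes the maximum of the standard normal density.

If $z$ is a standard Gaussian vector and $w_1,\ldots,w_m$ are unit vectors, then $\E\max_i\langle z,w_i\rangle^2=O(\log m)$.
We also need the following anti-concentration estimate.

\begin{proposition}[Nazarov's inequality~\cite{Nazarov}; see Theorem~1 in~\cite{CCK}]
\label{prop.nazarov}
If $Y_1,\ldots,Y_k$ are jointly Gaussian, with arbitrary means and with variances at least $\zeta^2>0$, then for every $\lambda>0$,
\[
\P\Big\{\big|\min_jY_j\big|\leq\lambda\Big\}\leq\frac{2\lambda}{\zeta}\Big(\sqrt{2\log k}+2\Big).
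\]
\end{proposition}

The group $G$ has at most $m$ inequivalent real irreducible representations $\sigma\colon G\to\operatorname{O}(D)$, and each has dimension $D\leq2\sqrt m$.
By Schur's lemma, a symmetric matrix that commutes with $\sigma(G)$ is scalar.
Consequently, all unit vectors $q,q'\in\R^D$ satisfy
\begin{equation}
\label{eq.schur}
\sum_{g\in G}\langle\sigma(g)q,q'\rangle^2=\frac mD.
\end{equation}

Finally, we need to know that in an irreducible representation of bounded dimension, a sequence $q,Sq,S^2q,\ldots$ that turns almost as slowly as possible must follow a great circle.

\begin{lemma}
\label{lem.circle}
For every $D_*\in\mathbb{N}$, there exists $c>0$ such that the following holds for all sufficiently large $m$.
Suppose $\Gamma\leq\operatorname{O}(D)$ acts irreducibly, with $D\leq D_*$ and $|\Gamma|\leq m$.
Take $S\in\Gamma$ and a unit vector $q\neq Sq$, and suppose that $e:=(q-Sq)/\|q-Sq\|$ satisfies $\|e-Se\|\leq m^{-1}\log^8m$.
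Then
\begin{itemize}
\item[(a)]
$D$ is even and $\|q-Sq\|\leq m^{-1}\log^8m$,
\item[(b)]
$S$ rotates some invariant plane $E$ by an angle $\theta$ with $2\pi/m\leq\theta\leq2m^{-1}\log^8m$, and
\item[(c)]
this plane has an orthonormal basis $\tilde q,\tilde e$ with $\|q-\tilde q\|\leq m^{-c}$ and $\|e-\tilde e\|\leq m^{-c}$.
\end{itemize}
\end{lemma}

We derive this from Jordan's theorem in Appendix~\ref{appendix.circle}.

\section{Main results and key reductions}
\label{sec.main}

Our first theorem identifies the asymptotic worst case among all finite groups.

\begin{theorem}
\label{thm.main}
The following hold as $m\to\infty$, uniformly over $d\in\mathbb{N}$ and groups $G\leq\operatorname{O}(d)$ of order $m$.
\begin{itemize}
\item[(a)]
$\kappa(G)\leq(\frac{2\sqrt3}{\pi}+o(1))m$.
\item[(b)]
If $G$ is neither cyclic nor dihedral as an abstract group, then $\kappa(G)\leq(\frac{\sqrt6}{\pi}+o(1))m$.
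\item[(c)]
If $G$ is generated by a matrix with eigenvalue $e^{2\pi i/m}$, then $\kappa(G)=(\frac{2\sqrt3}{\pi}+o(1))m$.
\end{itemize}
\end{theorem}

Since Proposition~\ref{prop.known}(b) covers bounded $m$, it follows that $\kappa(G)\leq C|G|$ for every finite group, with $C$ universal.
Part~(c) applies in particular to the circular shifts of $\R^m$.
We make no attempt to optimize the $o(1)$ terms or the number of templates.

Our second theorem concerns the \textbf{rotation subgroup} $W^+:=W\cap\operatorname{SO}(d)$ of a finite reflection group $W\leq\operatorname{O}(d)$.
When $W$ is dihedral, this is a group $C_m\leq\operatorname{SO}(2)$ of $m$ planar rotations.
Recall that $W$ is \textbf{essential} if it fixes no nonzero vector.

\begin{theorem}
\label{thm.rotation}
\
\begin{itemize}
\item[(a)]
For every $m\geq2$, it holds that
\[
\kappa(C_m)=\sqrt{\frac{1+\frac{m}{2\pi}\sin\frac{2\pi}{m}}{1-\frac m\pi\sin\frac\pi m}}.
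\]
\item[(b)]
Suppose $W\leq\operatorname{O}(d)$ is an essential finite reflection group with $d\geq2$.
Let the columns of $B$ form the dual basis of a fundamental system of unit vectors, and let $\rho$ denote the sum of these columns.
Then
\[
\|\rho\|-\frac{2}{\|\rho\|}\leq\kappa(W^+)\leq\|\rho\|+\sqrt2\,\|B\|_{2\to2},
\]
and $d+2$ templates suffice for the upper bound.
\item[(c)]
As $\ell\to\infty$, it holds that $\kappa(A_\ell^+)=\sqrt{1/6}\,\ell^{3/2}+O(\ell)$, while $\kappa(B_\ell^+)$ and $\kappa(D_\ell^+)$ are both $\sqrt{2/3}\,\ell^{3/2}+O(\ell)$.
\end{itemize}
\end{theorem}

Before turning to the upper bounds in Theorem~\ref{thm.main}, we explain why its last part follows from the other statements.

\begin{proof}[Proof of Theorem~\ref{thm.main}(c)]
The group $G$ acts as $C_m$ on an invariant plane.
On this plane, any max filter bank agrees with the bank for $C_m$ whose templates are the orthogonal projections of the original ones.
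Hence $\kappa(G)\geq\kappa(C_m)$, which is $(\frac{2\sqrt3}{\pi}+o(1))m$ by Theorem~\ref{thm.rotation}(a).
Theorem~\ref{thm.main}(a) gives the reverse inequality.
\end{proof}

Given $x,y\in\R^d$ in distinct orbits, we will always write
\[
f(t):=\llangle t,x\rrangle-\llangle t,y\rrangle,
\qquad
\Delta:=\operatorname{dist}(x,y).
\]
The function $f$ is $G$-invariant, positively homogeneous, and piecewise linear.
Wherever its gradient exists, it has the form $gx-hy$, and so it has norm at least $\Delta$.
Our first reduction replaces a finite list of templates with a measure.

\begin{lemma}
\label{lem.sampling}
Let $\mu$ be a finite Borel measure on $\R^d$ with finite second moment, and take $\alpha,\beta>0$.
If $\alpha^2\Delta^2\leq\int f^2\,d\mu\leq\beta^2\Delta^2$ for all $x$ and $y$, then $\kappa(G)\leq\beta/\alpha$.
\end{lemma}

\begin{proof}
After rescaling, $\mu$ is a probability measure.
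The functions $f^2/\Delta^2$ are dominated by the integrable function $\|t\|^2$.
Their subgraphs are Boolean combinations of boundedly many quadratic inequalities, so they form a VC-subgraph class.
Such a class obeys the uniform law of large numbers; see Theorems~2.4.3 and~2.6.7 in~\cite{VW}.
(By continuity, we may restrict to a countable dense set of pairs $(x,y)$, so measurability is not an issue.)
Thus, if $\Phi$ consists of $n$ independent templates drawn from $\mu$, then almost surely $\|\Phi(x)-\Phi(y)\|^2/(n\Delta^2)\to\int f^2\,d\mu/\Delta^2$ uniformly in $(x,y)$ as $n\to\infty$.
\end{proof}

Next, we isolate the pairs that Gaussian templates have trouble separating.
As in~\cite{MQ}, we work with Voronoi cells.
Suppose $x$ has trivial stabilizer, and for $s\in G\setminus\{1\}$, put $n_s:=(x-sx)/\|x-sx\|$.
The \textbf{Voronoi cell} of $x$ is
\[
V_x:=\{t\in\R^d:\langle t,n_s\rangle\geq0\text{ for all }s\neq1\}.
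\]
Its $m$ translates tile $\R^d$, so it has Gaussian measure $1/m$.
Let $p_s$ denote the integral of the standard Gaussian density over $V_x\cap n_s^\perp$ with respect to $(d-1)$-dimensional measure.
No two of the vectors $n_s$ are parallel, since a line meets a sphere at most twice.
Hence $p(x):=\sum_sp_s$ is the \textbf{Gaussian perimeter} of $V_x$.
Also, $p_s=p_{s^{-1}}$, because $s^{-1}$ maps $V_x\cap V_{sx}$ onto $V_{s^{-1}x}\cap V_x$.

When the perimeters are small, Gaussian templates do better than we need.
We show this by counting crossings along a random ellipse, a device that we take from Kane~\cite{Kane}.

\begin{lemma}
\label{lem.small perimeter}
Suppose $x$ and $y$ have trivial stabilizers and $p(x),p(y)\leq\log^{-2}m$.
Then a standard Gaussian vector $z$ satisfies $\E f(z)^2\geq c_0\Delta^2m^{-2}\log^4m$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$, and put $z_\theta:=z\cos\theta+z'\sin\theta$ for $\theta\in[0,2\pi)$.
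Almost surely, $z_\theta\in n_s^\perp$ for exactly two values of $\theta$.
These values depend only on $\langle z,n_s\rangle$ and $\langle z',n_s\rangle$, so at each of them, $z_\theta$ is standard Gaussian in $n_s^\perp$.
The expected number of visits to $V_x\cap n_s^\perp$, or to any of its translates, is therefore $2p_s/\varphi_0$.
It follows that the circle splits into $N$ arcs on each of which $F(\theta):=f(z_\theta)$ has the form $r\cos(\theta-\theta_0)$ with $r\neq0$, where
\[
\E N\leq1+6m\big(p(x)+p(y)\big)\leq13m\log^{-2}m.
\]
Within each arc, the set where $|F|\leq\epsilon|F'|$ has length at most $4\epsilon$.
Since $(z_\theta,\frac{d}{d\theta}z_\theta)$ has the same law as $(z,z')$ for every $\theta$, we obtain
\[
\P\big\{|f(z)|\leq\epsilon|\langle\nabla f(z),z'\rangle|\big\}\leq\tfrac{2}{\pi}\epsilon\,\E N.
\]
Given $z$, we have $|\langle\nabla f(z),z'\rangle|\geq\Delta$ with probability at least $0.3$.
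Thus $\P\{|f(z)|\leq\epsilon\Delta\}\leq3\epsilon\,\E N$, and we take $\epsilon:=1/(6\,\E N)$.
\end{proof}

When the perimeter is large, the cell is squeezed between two nearly parallel walls.

\begin{lemma}
\label{lem.wedge}
Suppose $x$ has trivial stabilizer and $p(x)\geq\log^{-2}m$.
Then there exists $s\in G\setminus\{1\}$ such that $v:=n_s$ and $u:=v-s^{-1}v$ satisfy
\begin{equation}
\label{eq.wedge}
\|u\|\leq m^{-1}\log^7m
\qquad\text{and}\qquad
0\leq\langle t,v\rangle\leq\langle t,u\rangle\quad\forall t\in V_x.
\end{equation}
\end{lemma}

\begin{proof}
Since $n_{s^{-1}}=-s^{-1}n_s$, the second assertion holds for every $s$.
For the first, consider the barycenter $\bar z:=\E[z\mid z\in V_x]$.
Jensen's inequality gives $e^{\|\bar z\|^2}\leq m\,\E e^{\langle z,\bar z\rangle}=me^{\|\bar z\|^2/2}$, and so $\|\bar z\|^2\leq2\log m$.
By the divergence theorem,
\begin{equation}
\label{eq.divergence}
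\sum_sp_sn_s=\frac{\bar z}{m},
\qquad\text{whence}\qquad
\sum_sp_s\langle\bar z,n_s\rangle\leq\frac{2\log m}{m}.
\end{equation}
Every term of the last sum is nonnegative.
Put $\epsilon:=20m^{-1}\log^3m$, and call $s$ \emph{thin} if $\langle\bar z,n_s\rangle$ and $\langle\bar z,n_{s^{-1}}\rangle$ are both at most $\epsilon$.
By \eqref{eq.divergence} and the symmetry $p_s=p_{s^{-1}}$, the thin elements account for at least $0.8p(x)$ of the perimeter.

Fix a thin element $s_+$ and put $n:=n_{s_+}$.
If $s$ is thin, then Markov's inequality gives
\[
\P\big\{\langle z,n\rangle\in[0,4\epsilon],~\langle z,n_s\rangle\in[0,4\epsilon]\big\}\geq\frac1{2m}.
\]
The left-hand side is at most $16\epsilon^2/(2\pi\sin\angle(n,n_s))$, and so $\sin\angle(n,n_s)=O(m\epsilon^2)$.
Writing $a\approx b$ for $\|a-b\|=O(m^{-1}\log^6m)$, we conclude that $n_s\approx\pm n$.
The same holds for $n_{s^{-1}}=-s^{-1}n_s$, and so $sn\approx\pm n$.

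Some thin element $s_-$ satisfies $n_{s_-}\approx-n$.
Otherwise, \eqref{eq.divergence} would give
\[
\frac\epsilon m\geq\sum_sp_s\langle n_s,n\rangle\geq\big(0.8-0.2-o(1)\big)p(x),
\]
contrary to our hypothesis.
If $sn\approx n$ for some $s\in\{s_+,s_-\}$, then $sn_s\approx n_s$ and we are done.
In the remaining case, $s:=s_+s_-$ satisfies $sn\approx n$.
Moreover,
\[
x-sx=(x-s_+x)+s_+(x-s_-x)
\]
is a positive combination of $n$ and $s_+n_{s_-}\approx n$.
Hence $s\neq1$ and $n_s\approx n$, and again $sn_s\approx n_s$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}(a) and (b)}
\label{sec.proof main}

We begin with the templates.
Decomposing $\R^d$ into orthogonal irreducible subspaces gives pairwise inequivalent irreducible representations $\sigma\colon G\to\operatorname{O}(D_\sigma)$ and linear maps $A_{\sigma,i}\colon\R^d\to\R^{D_\sigma}$ such that
\[
A_{\sigma,i}\,g=\sigma(g)A_{\sigma,i}\quad\forall g\in G,
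\qquad
\sum_{\sigma,i}A_{\sigma,i}^\top A_{\sigma,i}=I_d.
\]
Put $A_\sigma:=\sum_i\pm A_{\sigma,i}$ with independent uniform signs.
For every $w\in\R^d$, expanding gives
\begin{equation}
\label{eq.moments}
\sum_\sigma\E\|A_\sigma w\|^2=\|w\|^2,
\qquad
\sum_\sigma\E\|A_\sigma w\|^4\leq3\|w\|^4.
\end{equation}
Let $\xi_\sigma\in\R^{D_\sigma}$ and $z\in\R^d$ be standard Gaussian vectors, independent of each other and of the signs, and define
\[
\eta:=m^{-2/3},
\qquad
t_\sigma:=\frac{A_\sigma^\top\xi_\sigma+\eta z}{\sqrt{D_\sigma}},
\qquad
\mu:=\sum_\sigma\operatorname{Law}(t_\sigma)+\frac{\operatorname{Law}(z)}{\log^2m}.
\]
The perturbation $\eta z$ is too small to affect the upper Lipschitz bound.
It is there to keep different constituents from aligning $x$ with $y$ in incompatible ways.

In the setting of Lemma~\ref{lem.wedge}, call a realization $A$ of $A_\sigma$ \textbf{admissible} if
\begin{equation}
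\label{eq.admissible}
m^{-3/5}\leq\|Av\|\leq\log m
\qquad\text{and}\qquad
\|Au\|\leq\frac{\log^8m}{m}\,\|Av\|.
\end{equation}
Put $\gamma_\sigma:=1$ if $\sigma$ is faithful and $2$-dimensional, and $\gamma_\sigma:=2$ otherwise.

\begin{lemma}
\label{lem.key}
Take $x$, $s$, $v$, and $u$ as in Lemma~\ref{lem.wedge}, and take $y\notin G\cdot x$.
Then every admissible realization $A$ of $A_\sigma$ satisfies
\[
\E\big[f(t_\sigma)^2\,\big|\,A_\sigma=A\big]\geq(1-o(1))\,\gamma_\sigma\,\frac{\pi^2\Delta^2}{12m^2}\,\|Av\|^2.
\]
\end{lemma}

We first show how this estimate yields the theorem.

\begin{proof}[Proof of Theorem~\ref{thm.main}(a) and (b)]
Choose representatives so that $w:=x-y$ has norm $\Delta$.
Then $|f(t)|\leq\max_g|\langle t,gw\rangle|$, and in particular,
\[
|f(t_\sigma)|\leq\frac{\|\xi_\sigma\|}{\sqrt{D_\sigma}}\|A_\sigma w\|+\eta\max_g|\langle z,gw\rangle|.
\]
There are at most $m$ constituents, so Minkowski's inequality and \eqref{eq.moments} give
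\[
\int f^2\,d\mu\leq\Big(1+O\big(\eta\sqrt{m\log m}\big)\Big)^2\Delta^2+O\Big(\frac{\Delta^2}{\log m}\Big)=(1+o(1))\Delta^2.
\]
Next, we claim that
\begin{equation}
\label{eq.lower}
\int f^2\,d\mu\geq(1-o(1))\,\frac{\pi^2\Delta^2}{12m^2}\,\min_\sigma\gamma_\sigma.
\end{equation}
By continuity, we may assume that $x$ and $y$ have trivial stabilizers.
If both perimeters are at most $\log^{-2}m$, then the last term of $\mu$ suffices by Lemma~\ref{lem.small perimeter}.
Otherwise, we may assume by symmetry that Lemma~\ref{lem.wedge} applies to $x$.
Considering each of the three ways in which \eqref{eq.admissible} can fail, we get from \eqref{eq.moments} that
\[
\sum_\sigma\E\big[\|A_\sigma v\|^2\one_{\{A_\sigma\text{ not admissible}\}}\big]
\leq m\cdot m^{-6/5}+\frac{3}{\log^2m}+\frac{m^2\|u\|^2}{\log^{16}m}=o(1).
\]
Since $\sum_\sigma\E\|A_\sigma v\|^2=1$, Lemma~\ref{lem.key} now implies \eqref{eq.lower}.
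Lemma~\ref{lem.sampling} then gives~(a).
It also gives~(b), because a finite group with a faithful real $2$-dimensional representation is cyclic or dihedral.
\end{proof}

\textbf{In the rest of this section, we fix the data of Lemma~\ref{lem.key}, including $A$.}
We drop the subscript $\sigma$, we write $gq$ for $\sigma(g)q$ when $q\in\R^D$, and we put
\[
t:=A^\top\xi+\eta z,
\qquad
q:=\frac{Ax}{\|Ax\|},
\qquad
e:=\frac{Av}{\|Av\|}=\frac{q-sq}{\|q-sq\|},
\qquad
\tau:=\frac1{\log m}.
\]
(Here $Ax\neq0$ because $Av\neq0$.)
The action $g(\xi,z):=(g\xi,gz)$ preserves the law of $(\xi,z)$ and sends $t$ to $gt$.
Since $t$ has a density, every nonnegative invariant random variable $U$ satisfies
\begin{equation}
\label{eq.invariance}
\E U=m\,\E[U\one_{\{t\in V_x\}}].
\end{equation}
Put $\lambda:=\sqrt D\,\Delta\|Av\|\,m^{-1}\log m$.
If $\P\{|f(t)|>\lambda\}>\tau$, then $\E f(t)^2/D\geq\tau\lambda^2/D$, which is stronger than Lemma~\ref{lem.key}.
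We may therefore assume that
\begin{equation}
\label{eq.assumption}
\P\{|f(t)|>\lambda\}\leq\tau.
\end{equation}

Our strategy is to cross the thin cell $V_x$ in the direction $e$.
Write $\xi=\xi_0+be$ with $\xi_0\perp e$, so that $b$ is standard normal and independent of $(\xi_0,z)$.
The next lemma reduces the problem to the lengths of these crossings.

\begin{lemma}
\label{lem.fibers}
There is an event $\mathcal{G}\subseteq\{t\in V_x,~|b|\leq\tau\}$ such that $L:=m\,\P(\mathcal{G}\mid\xi_0,z)$ satisfies
\[
\E L=1-o(1)
\qquad\text{and}\qquad
\E f(t)^2\geq(1-o(1))\,\frac{\pi\Delta^2\|Av\|^2}{24m^2}\,\E L^3.
\]
\end{lemma}

\begin{proof}
On $V_x$, the function $f$ agrees with the concave function
\[
\psi(t):=\min_{w\in x-G\cdot y}\langle t,w\rangle.
\]
Define $Tw:=(Aw,\eta w)$, so that $\langle t,w\rangle=\langle(\xi,z),Tw\rangle$.
Call $w\in x-G\cdot y$ \emph{transverse} if $Tw$ has distance at least $\zeta:=\tau\eta\Delta$ from the line spanned by $Tv$.
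Let $\mathcal{G}$ be the event that $t\in V_x$, that $|b|\leq\tau$, and that no transverse vector attains the minimum in $\psi(t)$.

By \eqref{eq.wedge} and \eqref{eq.admissible}, we have $\|Tu\|\leq m^{-1}\log^8m\cdot\|Tv\|$ and $\|Tv\|\leq2\|Av\|$.
Outside an event of probability $o(1/m)$, it holds that $|\langle t,u\rangle|\leq\|Tu\|\log m$ and $|\langle z,v\rangle|\leq\log m$.
If in addition $t\in V_x$, then \eqref{eq.wedge} shows that the standard normal variable $Z:=\langle t,v\rangle/\|Tv\|$ satisfies $|Z|\leq m^{-1}\log^9m$, and hence
\[
|b|=\frac{|\langle t,v\rangle-\eta\langle z,v\rangle|}{\|Av\|}\leq2|Z|+m^{-1/15}\log m\leq\tau.
\]
Conditionally on $Z$, the variables $\langle t,w\rangle$ with $w$ transverse are jointly Gaussian with variances at least $\zeta^2$.
By Proposition~\ref{prop.nazarov}, the probability that $|Z|\leq m^{-1}\log^9m$ and their minimum lies in $[-\lambda,\lambda]$ is at most
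\[
m^{-1+o(1)}\cdot\frac\lambda\zeta
\leq m^{-1+o(1)}\cdot\frac{\sqrt D}{m\eta}
\leq m^{-13/12+o(1)},
\]
where we used $D\leq2\sqrt m$.
Finally, $\P\{t\in V_x,~|f(t)|>\lambda\}\leq\tau/m$ by \eqref{eq.invariance} and \eqref{eq.assumption}.
Together, these estimates give $\P(\mathcal{G})=(1-o(1))/m$, which is the first claim.

If $w$ is not transverse, then $\|T(w-\beta v)\|<\zeta$ for some $\beta\in\R$.
It follows that $\|w-\beta v\|<\tau\Delta$, so $|\beta|\geq(1-\tau)\Delta$, and also that $\|Aw-\beta Av\|<\tau\Delta\|Av\|$.
Therefore,
\[
|\langle Aw,e\rangle|\geq a:=(1-2\tau)\Delta\|Av\|.
\]
Now fix $(\xi_0,z)$.
As a function of $b$, the quantity $\psi(t)$ is concave and piecewise linear, and its slopes have magnitude at least $a$ wherever $\mathcal{G}$ occurs.
For $r>0$, the set of $b$ for which $\mathcal{G}$ occurs and $|\psi(t)|\leq r$ thus has length at most $2r/a$ on the increasing part, and likewise on the decreasing part.
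Its Gaussian measure is then at most $4\varphi_0r/a$, and so
\[
\E\big[f(t)^2\one_{\mathcal{G}}\,\big|\,\xi_0,z\big]
\geq\int_0^{L/m}\Big(\frac{ar}{4\varphi_0}\Big)^2dr
=\frac{\pi a^2L^3}{24m^3}.
\]
Taking expectations and applying \eqref{eq.invariance} gives the second claim.
\end{proof}

It remains to bound $\E L^3$ from below.
Since $\E L$ is nearly $1$, we do so by showing that $L$ often vanishes.
Consider the scores
\[
R_g:=\frac{\langle t,gx\rangle}{\|Ax\|}=\langle\xi,gq\rangle+\frac{\eta\langle z,gx\rangle}{\|Ax\|}.
\]
If $L>0$, then $R_1$ becomes the largest score after we replace $b$ with some member of $[-\tau,\tau]$.
Consequently,
\begin{equation}
\label{eq.near top}
L>0\quad\Longrightarrow\quad R_1\geq\max_gR_g-2(|b|+\tau).
\end{equation}

\begin{lemma}
\label{lem.large D}
There is an absolute constant $D_*$ such that $\E L^3\geq(1-o(1))4\pi D$ whenever $D>D_*$.
\end{lemma}

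\begin{proof}
Let $\Omega$ be the set of $(\xi,z)$ for which $R_1>R_g$ whenever $\langle gq,q\rangle\leq\frac12$.
If $g^{-1}(\xi,z)$ and $h^{-1}(\xi,z)$ both lie in $\Omega$, then $\langle gq,hq\rangle>\frac12$.
By \eqref{eq.schur}, at most $4m/D$ elements $g$ can have this property at once, and so $\P(\Omega)\leq4/D$.

If $L>0$ and $|b|\leq1$, then \eqref{eq.near top} implies $(\xi+9q,z)\in\Omega$.
A change of measure and H\"older's inequality give
\[
\P\{L>0\}\,\P\{|b|\leq1\}
\leq\E\big[\one_\Omega\exp\big(9\langle\xi,q\rangle-\tfrac{81}{2}\big)\big]
\leq\exp(81)\,(4/D)^{2/3}.
\]
Thus $\P\{L>0\}^2\leq1/(4\pi D)$ once $D$ exceeds an absolute constant.
The result follows since $\E L^3\geq(\E L)^3/\P\{L>0\}^2$.
\end{proof}

Now suppose $D\leq D_*$.
Since $\|e-se\|=\|Au\|/\|Av\|$, Lemma~\ref{lem.circle} applies to $\Gamma:=\sigma(G)$ and $S:=\sigma(s)$.
We take $E$, $\theta$, $\tilde q$, $\tilde e$, and $c$ from that lemma, and we put $M:=\lceil2\pi/\theta\rceil\leq m$.
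Let $g_*$ denote the almost surely unique maximizer of $R_g$, and define
\[
X:=\langle\xi_0,q\rangle_+,
\qquad
Y:=\langle\xi,g_*q\rangle_+,
\qquad
Q:=\E Y^2\leq D_*.
\]
Note that $Y$ is invariant under the action of $G$.

\begin{lemma}
\label{lem.small D}
If $D\leq D_*$, then
\begin{itemize}
\item[(a)]
$Q\geq2-o(1)$,
\item[(b)]
$\E[LX^2]=Q+o(1)$, and
\item[(c)]
$\E[X^3\one_{\{L>0\}}]\leq Q/(\pi D\varphi_0)+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $g_0$ maximize $\langle z,gx\rangle$, and let $P$ denote the orthogonal projection onto $g_0E$.
Since $g_0$ is independent of $\xi$, we have $\E\|P\xi\|^2=2$.
By Lemma~\ref{lem.circle}, there exists $k\in\{0,\ldots,M-1\}$ such that $\langle\xi,g_0s^kq\rangle\geq\|P\xi\|-o(1)\|\xi\|$.
Using
\[
x-s^kx=\|x-sx\|\sum_{j=0}^{k-1}s^jv
\qquad\text{and}\qquad
\frac{\|x-sx\|}{\|Ax\|}=\frac{\|q-sq\|}{\|Av\|},
\]
we find that
\[
\frac{\eta|\langle z,g_0x-g_0s^kx\rangle|}{\|Ax\|}
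\leq m^{-1/15}\log^8m\cdot\max_g|\langle z,gv\rangle|.
\]
The right-hand side has $L^2$ norm $o(1)$.
Since $R_{g_*}\geq R_{g_0s^k}$ and $\langle z,g_*x\rangle\leq\langle z,g_0x\rangle$, it follows that $Y\geq\|P\xi\|$ up to an error of $L^2$ norm $o(1)$.
This proves~(a).

For (b), we have $\E[LX^2]=m\,\E[X^2\one_{\mathcal{G}}]$.
On $\mathcal{G}$, it holds almost surely that $g_*=1$, so $|X-Y|\leq\tau$ and $|X^2-Y^2|\leq2\tau\|\xi\|$.
By \eqref{eq.invariance} and Cauchy--Schwarz,
\[
\big|\E[LX^2]-Q\big|\leq2\tau\,\E\|\xi\|+(1-\E L)^{1/2}(\E\|\xi\|^4)^{1/2}=o(1).
\]

For (c), let $\mathcal{W}$ be the set of $(\xi,z)$ for which $L>0$ and $|b|\leq\tau$, and consider the random set $H:=\{h\in G:h^{-1}(\xi,z)\in\mathcal{W}\}$.
We apply Jensen's inequality in the variable $b$ and then average over the group:
\begin{equation}
\label{eq.double count}
(1-o(1))\,2\tau\varphi_0\,\E[X^3\one_{\{L>0\}}]
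\leq\E\big[\langle\xi,q\rangle_+^3\one_{\mathcal{W}}\big]
=\frac1m\,\E\sum_{h\in H}\langle\xi,hq\rangle_+^3.
\end{equation}
By \eqref{eq.near top}, every $h\in H$ satisfies $|\langle\xi,he\rangle|\leq\tau$ and $R_h\geq R_{g_*}-4\tau$.

We first show that the points $hq$ with $h\in H$ usually cluster.
For fixed $z$, the function $F(\xi):=\max_gR_g$ is convex and $1$-Lipschitz.
For any unit vector $w\in\R^D$ and any $h\in H$, testing the maximum at $h$ and $g_*$ gives
\[
F(\xi+\sqrt\tau w)+F(\xi-\sqrt\tau w)-2F(\xi)\geq\sqrt\tau\,|\langle w,hq-g_*q\rangle|-4\tau.
\]
The left-hand side is nonnegative.
Its expectation is at most $\tau$, since Gaussian integration by parts bounds the second derivative of $r\mapsto\E F(\xi+rw)$ by $1$.
Summing over an orthonormal basis gives $\E\max_{h\in H}\|hq-g_*q\|\leq5D\sqrt\tau$, where an empty maximum is $0$.
Hence the event
\[
\mathcal{C}:=\big\{\|hq-g_*q\|\leq\tau^{1/4}\text{ for all }h\in H\big\}
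\]
has probability $1-o(1)$.

Next, assume $\|\xi\|\leq\log m$, and put $\nu(g):=\langle\xi,gq\rangle_+\one_{\{|\langle\xi,ge\rangle|\leq\tau\}}$.
We claim that
\begin{equation}
\label{eq.one turn}
\sum_{k=0}^{M-1}\nu(gs^{-k})\leq(1+o(1))\frac{2\tau}{\theta}
\qquad\forall g\in G.
\end{equation}
Indeed, the pair $(\langle\xi,gs^{-k}\tilde q\rangle,\langle\xi,gs^{-k}\tilde e\rangle)$ equals $(r\cos\phi_k,r\sin\phi_k)$ for some $r\in[0,\log m]$ and some arithmetic progression $\phi_k$ with step $\pm\theta$.
With $\delta:=m^{-c}\log m$, we then have
\[
\nu(gs^{-k})\leq K(\phi_k)+\delta,
\qquad
K(\phi):=(r\cos\phi)_+\one_{\{|r\sin\phi|\leq\tau+\delta\}}.
\]
Over one period, $K$ is unimodal, is bounded by $r$, and has integral at most $2(\tau+\delta)$.
So $\theta$ times the sum in \eqref{eq.one turn} is at most $2\tau+O(\delta+r\theta)=(1+o(1))2\tau$, as claimed.

Summing \eqref{eq.one turn} over $g$ gives the crude bound $\sum_g\nu(g)\leq\tau m$.
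On $\mathcal{C}$, we can do better.
There, every $h\in H$ satisfies $\langle hs^kq,g_*q\rangle=\langle s^kq,q\rangle+o(1)=\cos k\theta+o(1)$, uniformly in $k$.
By \eqref{eq.schur} and \eqref{eq.one turn},
\begin{align*}
\big(\tfrac12-o(1)\big)M\sum_{h\in H}\nu(h)
&\leq\sum_{h\in G}\sum_{k=0}^{M-1}\nu(h)\langle hs^kq,g_*q\rangle^2\\
&=\sum_{g\in G}\langle gq,g_*q\rangle^2\sum_{k=0}^{M-1}\nu(gs^{-k})
\leq(1+o(1))\frac mD\cdot\frac{2\tau}{\theta}.
\end{align*}
Since $M\theta\geq2\pi$, this says that $\sum_{h\in H}\nu(h)\leq(1+o(1))2\tau m/(\pi D)$.
Also, on $\mathcal{C}$, each $h\in H$ satisfies $\langle\xi,hq\rangle_+^3\leq\nu(h)(Y+\tau^{1/4}\|\xi\|)^2$.
The right-hand side of \eqref{eq.double count} is therefore at most
\[
(1+o(1))\frac{2\tau}{\pi D}\,\E\big(Y+\tau^{1/4}\|\xi\|\big)^2
+\tau\,\E\big[\|\xi\|^2\one_{\mathcal{C}^c}\big]
+\E\big[\|\xi\|^3\one_{\{\|\xi\|>\log m\}}\big].
\]
As $D\leq D_*$, this equals $2\tau Q/(\pi D)+o(\tau)$, which proves~(c).
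\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.key}]
Since $t_\sigma=t/\sqrt D$, Lemma~\ref{lem.fibers} reduces our task to proving
\[
\E L^3\geq(1-o(1))\,2\pi\gamma D.
\]
Lemma~\ref{lem.large D} does this for $D>D_*$.
For $D\leq D_*$, H\"older's inequality and Lemma~\ref{lem.small D} give
\begin{equation}
\label{eq.holder}
\E L^3\geq\frac{(\E[LX^2])^3}{(\E[X^3\one_{\{L>0\}}])^2}
\geq(1-o(1))\,Q\pi^2D^2\varphi_0^2
\geq(1-o(1))\,\pi D^2.
\end{equation}
Since $D$ is even by Lemma~\ref{lem.circle}, this suffices unless $D=2$ and $\sigma$ is not faithful.
In that case, $L>0$ forces $\langle z,x\rangle\geq\langle z,gx\rangle$ for all $g\in\ker\sigma$.
This event is independent of $X$ and has probability $1/|\ker\sigma|\leq\frac12$.
Hence $\E[X^3\one_{\{L>0\}}]\leq\frac12\E X^3\leq\varphi_0$, and the first inequality in \eqref{eq.holder} gives $\E L^3\geq16\pi-o(1)$, which is more than enough.
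\end{proof}

\section{Proof of Theorem~\ref{thm.rotation}}
\label{sec.proof rotation}

In the plane, symmetry reveals an optimal distribution of templates.
In higher dimensions, we add two templates to the optimal ones that Mixon and Packer found for $W$.

\subsection{$C_m$}

Let $\mu$ be the uniform probability measure on the unit circle.
Every $R\in\operatorname{SO}(2)$ preserves the quotient distance, and for any max filter bank, the average of $\|\Phi(Rx)-\Phi(Ry)\|^2$ over $R$ is $\sum_i\|t_i\|^2\cdot\int f^2\,d\mu$.
Combined with Lemma~\ref{lem.sampling}, this shows that $\kappa(C_m)^2$ is the supremum of $\int f^2\,d\mu/\Delta^2$ divided by its infimum.

Put $\omega:=\pi/m\leq\pi/2$ and $J(\alpha):=\int_0^\alpha\sin^2\phi\,d\phi$.
Every unit vector $x$ satisfies
\[
\int\llangle t,x\rrangle^2\,d\mu(t)
=b:=1-\frac{J(\omega)}{\omega}
=\frac12\Big(1+\frac{\sin2\omega}{2\omega}\Big)\geq\frac12.
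\]
Now take unit vectors $x$ and $y$ at angle $2\alpha\in(0,\omega]$, and put $\beta:=\omega-\alpha\geq\alpha$.
One period of $f$ on the circle consists of two arcs, of lengths $2\beta$ and $2\alpha$.
Measuring the angle $\phi$ from the midpoint of each arc, we have $|f|=2\sin\alpha\,|\sin\phi|$ on the first and $|f|=2\sin\beta\,|\sin\phi|$ on the second.
Since $\Delta=2\sin\alpha$, it follows that
\[
\Psi(\alpha):=\frac{1}{\Delta^2}\int f^2\,d\mu
=\frac1\omega\Big(J(\beta)+J(\alpha)\frac{\sin^2\beta}{\sin^2\alpha}\Big).
\]
The function $J$ is convex on $[0,\pi/2]$, and so
\[
\Psi(\alpha)\geq\frac{J(\alpha)+J(\beta)}{\omega}\geq\frac{2J(\omega/2)}{\omega}
=a:=\frac12\Big(1-\frac{\sin\omega}{\omega}\Big),
\]
with equality when $\alpha=\omega/2$.
In the other direction, $J(\alpha)\leq\alpha\sin^2\alpha$ gives
\[
\Psi(\alpha)\leq\frac{J(\beta)+\alpha\sin^2\beta}{\omega}\leq\frac{J(\omega)}{\omega}\leq b.
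\]
Finally, for vectors of norms $r$ and $r'$ at angle $2\alpha\in[0,\omega]$, expanding the squares gives
\[
\int f^2\,d\mu=b(r-r')^2+\Psi(\alpha)\cdot4rr'\sin^2\alpha,
\qquad
\Delta^2=(r-r')^2+4rr'\sin^2\alpha,
\]
where the second terms are absent if $\alpha=0$.
The supremum and infimum are thus $b$ and $a$, which proves~(a).
The case $m=2$ recovers the value found in~\cite{XXX}.

\subsection{Rotation subgroups in higher dimensions}

As in~\cite{BDMQV}, we view $\R^d/W^+$ as two copies of a Weyl chamber glued along their boundaries.
Let $\{\alpha_i\}_{i=1}^d$ be the fundamental system, with reflections $\{s_i\}_{i=1}^d$ and dual basis $\{\beta_i\}_{i=1}^d$.
Its Gram matrix is positive definite and has the form $I-N$ with $N$ entrywise nonnegative, so Perron--Frobenius gives $\|N\|_{2\to2}<1$.
Hence $B^\top B=\sum_{k\geq0}N^k$ is entrywise nonnegative, and its eigenvalues are at least $\frac12$.

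For each $x\in\R^d$, choose $w\in W$ such that $x^*:=w^{-1}x$ lies in the closed chamber, and call $\det w$ the \emph{sign} of $x$.
Put $x_i:=\langle x^*,\alpha_i\rangle\geq0$ and $\underline{x}:=\min_ix_i$.
If $ws_i$ is longer than $w$, then $w\alpha_i$ is a positive root (see Section~1.6 in~\cite{Humphreys}), and so
\[
\langle x^*,ws_iy^*\rangle=\langle x^*,wy^*\rangle-2y_i\langle x^*,w\alpha_i\rangle\leq\langle x^*,wy^*\rangle.
\]
Thus, $\langle x^*,wy^*\rangle$ is maximized over even $w$ at the identity, and over odd $w$ at some $s_i$.
For the group $W^+$, this means that
\begin{equation}
\label{eq.glued}
\llangle x,y\rrangle=
\left\{\begin{array}{ll}
\langle x^*,y^*\rangle&\text{if the signs agree,}\\
\langle x^*,y^*\rangle-2\min_ix_iy_i&\text{otherwise.}
\end{array}\right.
\end{equation}

For the lower bound in (b), take any templates $\{t_j\}_{j=1}^n$, and put $\Lambda:=(\sum_j\underline{t_j}^{\,2})^{1/2}$.
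Since $\langle\rho,\alpha_i\rangle=1$ for every $i$, \eqref{eq.glued} gives $\operatorname{dist}(\rho,s_1\rho)=2$ and $\|\Phi(\rho)-\Phi(s_1\rho)\|=2\Lambda$.
So the lower Lipschitz bound is at most $\Lambda$.
Meanwhile, any $x$ satisfies $x^*=\sum_ix_i\beta_i$, and $\langle\beta_i,\rho\rangle\geq0$, so
\[
\llangle x,\rho\rrangle\geq\langle x^*,\rho\rangle-2\underline{x}\geq(\|\rho\|^2-2)\,\underline{x}.
\]
Comparing $\rho$ with $0$ then shows that the upper Lipschitz bound is at least $(\|\rho\|-2/\|\rho\|)\Lambda$.

For the upper bound in (b), put $K:=\sqrt2\,\|\rho\|/\|B\|_{2\to2}$ and use the templates
\[
\sqrt K\beta_1,~\ldots,~\sqrt K\beta_d,\qquad\rho/\sqrt2,\qquad s_1\rho/\sqrt2.
\]
Since $d\geq2$, \eqref{eq.glued} shows that the first $d$ coordinates of $\Phi(x)$ are $\sqrt KB^\top x^*$.
Writing $\delta:=\|x^*-y^*\|\leq\Delta$, we get
\[
\|\Phi(x)-\Phi(y)\|^2\leq\big(K\|B\|_{2\to2}^2+\|\rho\|^2\big)\Delta^2.
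\]
If the signs of $x$ and $y$ agree, then $\Delta=\delta$ and $\|\Phi(x)-\Phi(y)\|^2\geq K\Delta^2/2$.
Otherwise, put $\epsilon:=\min\{\underline{x},\underline{y}\}$.
As $|x_i-y_i|\leq\delta$, we have $\Delta^2\leq\delta^2+4\epsilon(\epsilon+\delta)=(\delta+2\epsilon)^2$.
The last two coordinates of $\Phi(x)-\Phi(y)$ differ by $\sqrt2(\underline{x}+\underline{y})$, so Cauchy--Schwarz gives
\[
\|\Phi(x)-\Phi(y)\|^2\geq\frac K2\delta^2+4\epsilon^2\geq\frac{\Delta^2}{1+2/K}.
\]
This last bound holds in both cases, and therefore
\[
\kappa(W^+)^2\leq(1+2/K)\big(K\|B\|_{2\to2}^2+\|\rho\|^2\big)=\big(\|\rho\|+\sqrt2\,\|B\|_{2\to2}\big)^2.
\]

For (c), Theorems~6 and~7 in~\cite{MP} give that $B$ has condition number $O(\ell)$ in each of the three families.
Since $B^{-1}$ has unit-norm rows, this implies $\|B\|_{2\to2}=O(\ell)$.
In the standard coordinates, consecutive entries of $\rho$ differ by $\sqrt2$.
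For $A_\ell$, there are $\ell+1$ entries and they sum to zero, so $\|\rho\|^2=\ell(\ell+1)(\ell+2)/6$.
For $B_\ell$ and $D_\ell$, there are $\ell$ entries, the smallest being $1$ and $0$, respectively, so $\|\rho\|^2=\frac23\ell^3+O(\ell^2)$.
Now (c) follows from~(b).

\appendix

\section{Proof of Lemma~\ref{lem.circle}}
\label{appendix.circle}

Put $\epsilon:=m^{-1}\log^8m$.
Then $\|q-Sq\|=\langle q,e-S^{-1}e\rangle\leq\epsilon$.
We call $\phi\in[0,\pi]$ an \emph{angle} of $S$ if $\exp(i\phi)$ is an eigenvalue, and we let $\theta$ be the smallest positive angle.
Since $e$ is orthogonal to the fixed space of $S$, we have $2\sin(\theta/2)\leq\|e-Se\|\leq\epsilon$, and so $\theta\leq2\epsilon$.
Since $S$ has order at most $m$, we also have $\theta\geq2\pi/m$.

Jordan's theorem (see Section~36 in~\cite{CR}) states that every finite subgroup of $\operatorname{GL}_D(\mathbb{C})$ has a normal abelian subgroup whose index is bounded in terms of $D$ alone.
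Thus, there is a positive integer $r$ that depends only on $D_*$, and a normal abelian subgroup $N\leq\Gamma$, such that $g^r\in N$ for all $g\in\Gamma$.
Put $c:=1/(4r)$.
We claim that every angle $\theta'\in[0,m^{2c-1}]$ of $S$ equals $\theta$.

To see this, choose characters $\chi$ and $\chi'$ of $N$ that occur in $\mathbb{C}^D$ and satisfy $\chi(S^r)=\exp(ir\theta)$ and $\chi'(S^r)=\exp(ir\theta')$.
By irreducibility, conjugation by $\Gamma$ transitively permutes the pairs $\{\psi,\overline\psi\}$ of characters that occur.
In particular, all of these characters have the same order $n$.
After possibly replacing $\chi'$ with its complex conjugate, we may write $\chi'=\chi(g\cdot g^{-1})$ for some $g\in\Gamma$.
Then
\[
\chi(S^r)=\exp(2\pi ij/n),
\qquad
\chi'(S^r)=\exp(2\pi ij'/n),
\]
where $j:=nr\theta/(2\pi)$ and $j':=\pm nr\theta'/(2\pi)$ are integers of magnitude at most $rm^{2c}$.
Since $j\geq1$, we have $n\geq m^{1-o(1)}$, and so $k_0:=|\ker\chi|=|N|/n\leq m^{o(1)}$.
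As $n>2$, none of the characters is real, and so $D$ is even.

The character $(\chi')^{k_0}$ is trivial on $\ker\chi$, so it equals $\chi^k$ for some integer $k$.
Evaluating at $S^r$ gives $k_0j'\equiv kj\pmod n$.
Conjugating the identity $(\chi')^{k_0}=\chi^k$ repeatedly by $g$ gives
\[
\chi(g^r\cdot g^{-r})^{k_0^r}=\chi^{k^r}.
\]
Since $g^r$ lies in the abelian group $N$, this means that $k_0^r\equiv k^r\pmod n$.
Hence
\[
(k_0j')^r\equiv(kj)^r\equiv(k_0j)^r\pmod n.
\]
The outer terms have magnitude at most $m^{1/2+o(1)}<n/2$, so they are equal as integers.
Thus $|j'|=j$, i.e., $\theta'=\theta$, as claimed.

Let $P$ be the orthogonal projection onto the real invariant subspace of $S$ that corresponds to the angle $\theta$.
By the claim, every $w\in\ker P$ satisfies $\|w-Sw\|\geq\frac12m^{2c-1}\|w\|$.
Therefore, $\|q-Pq\|$ and $\|e-Pe\|$ are at most $2\epsilon m^{1-2c}=m^{-2c+o(1)}$.
The plane $E:=\operatorname{span}\{Pq,SPq\}$ is invariant, $S$ rotates it by $\theta$, and it contains $Pe$.
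Finally, $\langle q,e\rangle=\frac12\|q-Sq\|\leq\epsilon$, and so applying Gram--Schmidt to $Pq$ and $Pe$ produces the desired basis $\tilde q,\tilde e$.

\begin{thebibliography}{99}

\bibitem{BDMQV}
B.~Blum-Smith, H.~Derksen, D.~G.~Mixon, Y.~Qaddura, B.~Vose,
Estimating the Euclidean distortion of an orbit space,
arXiv:2506.04425.

\bibitem{CIMP}
J.~Cahill, J.~W.~Iverson, D.~G.~Mixon, D.~Packer,
Group-invariant max filtering,
arXiv:2205.14039.

\bibitem{CIMW}
J.~Cahill, J.~W.~Iverson, D.~G.~Mixon, N.~Willey,
Approximation theorems in bilipschitz invariant theory,
arXiv:2603.23643.

\bibitem{CCK}
V.~Chernozhukov, D.~Chetverikov, K.~Kato,
Detailed proof of Nazarov's inequality,
arXiv:1711.10696.

\bibitem{CR}
C.~W.~Curtis, I.~Reiner,
Representation Theory of Finite Groups and Associative Algebras,
Interscience, 1962.

\bibitem{Humphreys}
J.~E.~Humphreys,
Reflection Groups and Coxeter Groups,
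Cambridge University Press, 1990.

\bibitem{Kane}
D.~M.~Kane,
The Gaussian surface area and noise sensitivity of degree-$d$ polynomials,
arXiv:0912.2709.

\bibitem{MP}
D.~G.~Mixon, D.~Packer,
Max filtering with reflection groups,
arXiv:2212.05104.

\bibitem{MQ}
D.~G.~Mixon, Y.~Qaddura,
Injectivity, stability, and positive definiteness of max filtering,
arXiv:2212.11156.

\bibitem{Nazarov}
F.~Nazarov,
On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure,
in: Geometric Aspects of Functional Analysis, Lecture Notes in Math.\ 1807, Springer, 2003, 169--187.

\bibitem{Tsoukanis}
E.~Tsoukanis,
Distortion of random max filters over reflection groups,
arXiv:2611.00305.

\bibitem{VW}
A.~W.~van der Vaart, J.~A.~Wellner,
Weak Convergence and Empirical Processes,
Springer, 1996.

\bibitem{XXX}
Y.~Xia, Z.~Xu, Z.~Xu,
Stability in phase retrieval: Characterizing condition numbers and the optimal vector set,
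arXiv:2404.07515.

\end{thebibliography}

\end{document}
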